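# Solvability of proximal subproblems for hypomonotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the classical proximal point method is well defined, for large step sizes, for all the maximal hypomonotone operators of Gárciga Otero and Iusem. We answer this question for the regularizing function $\frac1p\|\cdot\|^p$, $1<p<\infty$, on a uniformly convex and uniformly smooth Banach space. The answer is affirmative exactly when the norm is asymptotically uniformly convex and asymptotically uniformly smooth, both with power type $p$, in the sequential sense. If the space is separable, it must then embed in an $\ell_p$-sum of finite dimensional spaces. In $\ell_p$ we find the exact step size threshold for solvability. In $L^s[0,1]$, $1<s<\infty$, $s\ne2$, no step size and no exponent $p$ guarantee that the subproblems have solutions.

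**Key words:** hypomonotone operator, proximal point algorithm, Minty's theorem, asymptotic uniform convexity, Krivine's theorem.

## 1 Introduction

This paper concerns the existence of proximal iterates. Given a reflexive real Banach space $B$, an operator $T:B\to\mathcal P(B^*)$ and a regularizing function $f$, the proximal point method looks for a zero of $T$ through the iteration

$$x^{k+1}\in R_{T,\gamma_k}(x^k),\qquad R_{T,\gamma}=(\gamma T+f')^{-1}\circ f'. \tag{1}$$

Suppose first that $B$ is a Hilbert space and $f=\frac12\|\cdot\|^2$. For maximal monotone $T$, the iterates exist by Minty's theorem. If only $T^{-1}+\rho I$ is maximal monotone, the resolvent $R_{T,\gamma}$ is still everywhere defined for $\gamma>\rho$ (see [1]). Convergence for such operators, when $\inf\gamma_k>2\rho$, was studied in [13, 5].

Gárciga Otero and Iusem [4] carried this class of operators to Banach spaces. In their terminology, $T$ is maximal $(f,\rho)$-hypomonotone when $T^{-1}+\rho f_*'$ is maximal monotone, where $f_*$ is the conjugate of $f$. Their exact algorithm applies (1) to the monotone operator $(T^{-1}+\rho f_*')^{-1}$. In the Hilbertian case its subproblems amount to evaluating a resolvent of $T$, but in general they do not. We therefore ask: *is the resolvent of $T$ itself everywhere defined when $\gamma$ is large?*

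Two later works come close to this question. Laude and Patrinos [9] treat the operators of [4] in finite dimension, replacing (1) by a different, anisotropic iteration. Brito, Lara and Yuan [2] prove existence of proximal iterates in Hilbert spaces, under monotonicity-type conditions at one zero together with topological assumptions. We know of no previous answer for the class of [4] outside Hilbert spaces.

We take $f=\frac1p\|\cdot\|^p$. The answer turns out to depend on a condition, called (A) below, which says that a weakly null perturbation of norm $\lambda$ increases $f$ by an amount comparable to $\lambda^p$. For uniformly convex and uniformly smooth $B$ we prove the following alternative.

- If (A) holds, all subproblems are solvable once $\gamma$ exceeds a constant multiple of $\rho^{p-1}$ (Section 3).
- If (A) fails, then for all $\rho,\gamma>0$ there is a maximal $(f,\rho)$-hypomonotone operator with exactly one zero whose resolvent is empty on a nonempty open set (Section 4). The operator depends on $\rho$ and $\gamma$.

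The second statement is the main result. Its difficulty is that a monotone operator must be made to avoid the entire graph of a map about which only asymptotic information is available. We reduce that map to a few models, by the method of Krivine [8] and Lemberg [10], and then give an explicit construction. The construction is in the spirit of the maps without approximate fixed points of Lin and Sternfeld [11], with monotonicity as an additional constraint.

Section 5 gives the consequences for the structure of $B$ and for the classical spaces, and a convergence result for (1) under an additional convexity assumption.

## 2 Preliminaries

Throughout, $B$ is reflexive, smooth and strictly convex, $X=B^*$, $1<p<\infty$ and $1/p+1/q=1$. We put

$$f=\tfrac1p\|\cdot\|^p\ \text{ on }B,\qquad g=f_*=\tfrac1q\|\cdot\|^q\ \text{ on }X.$$

The maps $f'$ and $g'$ are mutually inverse, and $\|g'(u)\|=\|u\|^{q-1}$. The Bregman distance $D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$ satisfies $D_f(x,y)=D_g(f'(y),f'(x))$. For $a\in X$ we write $G_a(u)=D_g(a+u,a)$. This function is convex and nonnegative, and $G_a(0)=0$.

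Following [4], $T$ is *$(f,\rho)$-hypomonotone* if

$$\langle x-y,u-v\rangle\ge-\rho\langle g'(u)-g'(v),u-v\rangle\qquad\text{whenever }u\in T(x),\ v\in T(y).$$

It is maximal with this property if and only if $T^{-1}+\rho g'$ is maximal monotone [4, Lemma 1].

Our condition on $f$ is the following.

**(A)** There exist $0<c\le C$ such that, for every $x\in B$ and every weakly null sequence $\{y_n\}$ with $\|y_n\|\to\lambda$,

$$c\lambda^p\le\liminf_n\,[f(x+y_n)-f(x)]\le\limsup_n\,[f(x+y_n)-f(x)]\le C\lambda^p .$$

This is the sequential form of asymptotic uniform convexity and smoothness with power type $p$ (see [7] for these notions). Condition (A) for $g$ is defined in the same way, with exponent $q$.

**Lemma 1.** *$f$ satisfies (A) if and only if $g$ does.*

*Proof.* By symmetry it suffices to prove one implication. Assume (A) for $f$. Let $a\in X$, $h_n\rightharpoonup0$ and $\|h_n\|\to t$. We pass to subsequences freely.

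Write $g'(a+h_n)=x+y_n$, with $y_n\rightharpoonup0$ and $\|y_n\|\to\lambda$. Since $g(a+h_n)=\langle x+y_n,a+h_n\rangle-f(x+y_n)$,

$$\limsup g(a+h_n)\le\langle x,a\rangle-f(x)+\lambda t-c\lambda^p\le g(a)+C't^q .$$

Next, take unit vectors norming $h_n$ and subtract their weak limit. This gives $y_n\rightharpoonup0$ with $\|y_n\|\le2$ and $\langle y_n,h_n\rangle\to t$. Fenchel's inequality at $g'(a)+\lambda y_n$ yields $\liminf g(a+h_n)\ge g(a)+\lambda t-C(2\lambda)^p$ for every $\lambda>0$. Maximizing in $\lambda$ gives the lower bound. ∎

Given $\rho,\gamma>0$ and $a,b\in X$, put

$$\kappa=\rho\gamma^{1-q},\qquad F_{a,b}(u)=g'(a+u)-\kappa g'(b+u).$$

**Lemma 2.** *Fix $b\in X$. The formula $M(u)=\gamma^{1-q}[T^{-1}+\rho g'](b+u)$ defines a bijection between the maximal $(f,\rho)$-hypomonotone operators $T$ and the maximal monotone operators $M:X\to\mathcal P(B)$. Moreover, $R_{T,\gamma}(x)\neq\emptyset$ if and only if*

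$$0\in M(u)+F_{a,b}(u) \tag{2}$$

*has a solution, where $a=b-f'(x)/\gamma$.*

*Proof.* The first assertion follows from the description of maximality above. Next, $y\in R_{T,\gamma}(x)$ if and only if $y=g'(f'(x)-\gamma v)\in T^{-1}(v)$ for some $v$. With $v=b+u$, this inclusion reads $-\gamma^{q-1}g'(a+u)\in\gamma^{q-1}M(u)-\rho g'(b+u)$, which is (2). ∎

We will use two classical results.

*Browder's theorem* (see [15, §32.4]). Let $M:X\to\mathcal P(B)$ be maximal monotone, and let $F:X\to B$ be demicontinuous and bounded on bounded sets. Suppose that $\langle F(u),u-u_0\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$, for some $u_0$ in the domain of $M$. Suppose also that $F$ is of class $(S_+)$, meaning that $u_n\rightharpoonup u$ and $\limsup\langle F(u_n),u_n-u\rangle\le0$ imply $u_n\to u$. Then $M+F$ is onto.

*Rockafellar's theorem* [14, Theorem 3]. Let $\Omega\subset X$ be nonempty, closed and convex, with normal cone $N_\Omega$. If $H:\Omega\to B$ is monotone and continuous along segments, then $H+N_\Omega$ is maximal monotone.

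## 3 Solvable subproblems

In a Hilbert space with $p=2$, the map $F_{a,b}$ is strongly monotone for $\kappa<1$. For $p\ne2$ it need not be monotone, even on the real line. Condition (A) provides a substitute.

**Theorem 1.** *Assume that $f$ satisfies (A).*

*i) There is $\kappa_0\in(0,1]$ such that $R_{T,\gamma}$ is everywhere defined whenever $T$ is maximal $(f,\rho)$-hypomonotone and $\rho\gamma^{1-q}<\kappa_0$.*

*ii) If $B=\ell_p$, then $R_{T,\gamma}$ is everywhere defined for all such $T$ if and only if $\gamma>\rho^{p-1}$.*

*Proof.* The map $F=F_{a,b}$ is demicontinuous and bounded on bounded sets. For fixed $u_0$ we have $\langle F(u),u-u_0\rangle=(1-\kappa+o(1))\|u\|^q$ as $\|u\|\to\infty$. By Lemma 2 and Browder's theorem, it remains to check $(S_+)$.

Let $u_n=u+h_n$, with $h_n\rightharpoonup0$ and $\|h_n\|\to t$. For fixed $v\in X$, the functions $\varphi_n(\lambda)=g(v+\lambda h_n)-g(v)$ are convex, so

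$$\varphi_n(1)\le\varphi_n'(1)=\langle g'(v+h_n),h_n\rangle\le\varphi_n(2)-\varphi_n(1).$$

Let $c,C$ be the constants in (A) for $g$. Taking $v=a+u$ and $v=b+u$, we get $\liminf\langle F(u_n),h_n\rangle\ge(c-2^qC\kappa)t^q$. This proves (i), with $\kappa_0=c/(2^qC)$.

In $\ell_q$ we have $\varphi_n(\lambda)\to|\lambda t|^q/q$, and hence $\varphi_n'(1)\to t^q$ by convexity. Thus we may take $\kappa_0=1$, and $\kappa<1$ means $\gamma>\rho^{p-1}$. If $\kappa\ge1$, take $M=(\kappa-1)g'$, $b=0$ and $a\ne0$. Then (2) becomes $g'(a+u)=g'(u)$, which has no solution. ∎

## 4 Unsolvable subproblems

In this section $B$ is uniformly convex and uniformly smooth, so $f'$ and $g'$ are uniformly continuous on bounded sets. We write $\{e_i\}$ for the unit vectors of $\ell_1$, and

$$\mathbf 1_m=e_1+\dots+e_m,\qquad P_L=\{t\in\ell_1\mid t\ge0,\ \|t\|_1\le L\}.$$

When (A) fails, we first find a copy of $P_L$ in $X$ on which $G_a$ is negligible and $G_b$ is almost a function of an $\ell_r$-norm. We then construct $M$ on that copy.

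### 4.1 An asymptotic model

Call a function $\Psi\ge0$ on the positive cone of $\ell_1$ *admissible* if it is convex, continuous, nondecreasing in each coordinate and unchanged by inserting zero coordinates, with $\Psi(0)=0$ and $\Psi(e_1)=1$. Its gauge

$$[t]_\Psi=\inf\{\lambda>0\mid\Psi(|t|/\lambda)\le1\}$$

is a lattice norm lying between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. We have $\Psi(t)\le1$ if $[t]_\Psi\le1$, and $\Psi(t)\ge1$ if $[t]_\Psi\ge1$. By convexity, for $\beta<1$,

$$|\Psi(t)-\Psi(t')|\le\frac{[t-t']_\Psi}{1-\beta}\qquad\text{if }[t]_\Psi,\ [t']_\Psi\le\beta. \tag{3}$$

The next lemma adapts the spreading models of Brunel and Sucheston [3].

**Lemma 3.** *Assume that $g$ fails (A). There are $C_0>0$ and $r_0>1$ with the following property. For each integer $j\ge1$ there exist $a,b\in X$, $\theta>0$, a normalized weakly null basic sequence $\{h_n\}$ and an admissible $\Psi_j$ such that:*

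*i) $G_a(jh_n)\le\theta/j$ for all $n$;*

*ii) $[\mathbf 1_m]_{\Psi_j}\le2C_0m^{1/r_0}$ for all $m$;*

*iii) given $L,\delta>0$, after discarding finitely many $h_n$ we have*

$$|\theta^{-1}G_b(u)-\Psi_j(t)|\le\delta,\qquad\theta^{-1}\langle G_b'(u),h_l\rangle\ge-\delta$$

*for all $l$ and all $t\in P_L$, where $u=\sum t_nh_n$.*

*Proof.* Let $\omega(b)$ be the supremum of $\limsup G_b(z_n)$ over all weakly null sequences in the unit ball of $X$. If the upper estimate in (A) fails, then $\omega$ is unbounded, by homogeneity. In this case take $a=0$, a point $b$ with $\omega(b)>2j^{q+1}$, and a normalized weakly null sequence with $\theta:=\lim G_b(h_n)\ge\omega(b)/2$. Normalization is harmless, because $G_b$ increases along rays. If instead the lower estimate fails, take $b=0$ and $\theta=1/q$. Homogeneity then gives $a$ and $\{h_n\}$ satisfying (i). In both cases (i) holds, $G_b(h_n)\to\theta$ and $\omega(b)\le2\theta$.

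Pass to a basic subsequence with basis constant at most $2$. By James's theorem for superreflexive spaces [6], there are $C_0$ and $r_0>1$, depending only on $X$, such that

$$\Big\|\sum t_nh_n\Big\|\le C_0\|t\|_{r_0}. \tag{4}$$

By Ramsey's theorem and diagonalization, we may also assume that

$$\Psi_j(t)=\lim_{n_1<\dots<n_k,\ n_1\to\infty}\theta^{-1}G_b\Big(\sum_{i=1}^kt_ih_{n_i}\Big)$$

exists for each $k$, uniformly for $t$ in bounded subsets of $\mathbb R^k_+$. A vector in $P_L$ has at most $k$ coordinates larger than $L/k$, and its remaining part has $\ell_{r_0}$-norm at most $Lk^{1/r_0-1}$. Since $G_b$ is Lipschitz on bounded sets, (4) shows that $\Psi_j$ extends continuously to the positive cone of $\ell_1$, and that the first estimate in (iii) holds.

The function $\Psi_j$ is convex and unchanged by inserting zeros. Hence its value does not increase when a coordinate $t_l$ is replaced by $m$ consecutive coordinates equal to $t_l/m$. Letting $m\to\infty$ and using (4), we see that $\Psi_j$, as a function of $t_l$, is minimal at $0$. It is therefore nondecreasing, and $\Psi_j$ is admissible. From (4) and $\omega(b)\le2\theta$ we get $\Psi_j(\mathbf 1_m/(C_0m^{1/r_0}))\le2$, which implies (ii).

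Finally, apply the first estimate in (iii) on $P_{L+1}$, with tolerance $\delta'$. For $0<\sigma\le1$ it gives

$$\sigma\langle G_b'(u+\sigma h_l),h_l\rangle\ge G_b(u+\sigma h_l)-G_b(u)\ge-2\delta'\theta .$$

The second estimate follows from uniform continuity of $G_b'$, by choosing first $\sigma$ and then $\delta'$ small. ∎

Let $E$ be the space of finitely supported functions on $\mathbb Q\cap(0,1)$. Listing the nonzero values in order turns an element of $E$ into a finite sequence. Define positive operators on $E$ by $S_me_s=\sum_{l=0}^{m-1}e_{(s+l)/m}$. Then $S_mS_{m'}=S_{mm'}$, and $S_m\xi$ consists of $m$ successive copies of $\xi$.

The following lemma is the approximate eigenvector step in Lemberg's proof [10] of Krivine's theorem [8]. We include a proof because we need a positive vector and a specified exponent.

**Lemma 4.** *Let $[\cdot]$ be a lattice norm on the finitely supported sequences, unchanged by inserting zeros, and let $\alpha=\limsup_m\log[\mathbf 1_m]/\log m$. For each $\delta>0$ there is $\xi\ge0$ in $E$ with $[\xi]=1$ and $[m^{-\alpha}S_m\xi-\xi]\le\delta$ for $m=2,3$.*

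*Proof.* Fix $\sigma>0$. For an integer $I$, put

$$\xi=\sum_{i,i'=0}^{2I}e^{-\sigma(|i-I|+|i'-I|)}\,(2^i3^{i'})^{-\alpha}\,S_{2^i3^{i'}}e_{1/2}.$$

Note that $[S_me_{1/2}]=[\mathbf 1_m]$, which is nondecreasing in $m$. By the definition of $\alpha$, we have $m^{-\alpha}[\mathbf 1_m]\le e^{o(I)}$ uniformly for $m\le6^{2I+1}$. We also have $[\xi]\ge6^{-I\alpha}[\mathbf 1_{6^I}]\ge e^{-o(I)}$ along a subsequence of values of $I$.

The operator $2^{-\alpha}S_2$ shifts the index $i$, and $3^{-\alpha}S_3$ shifts $i'$. Adjacent weights have ratio $e^{\pm\sigma}$, and the $O(I)$ boundary terms have weights at most $e^{-\sigma I}$. Hence, for $m=2,3$,

$$[m^{-\alpha}S_m\xi-\xi]\le(e^\sigma-1)[\xi]+e^{-\sigma I+o(I)}.$$

Take $\sigma$ small, take $I$ large in the subsequence, and normalize. ∎

**Proposition 1.** *Assume that $g$ fails (A). There exist $r\in(1,\infty]$ and a convex nondecreasing $\psi:[0,1)\to[0,1]$, with $\psi(0)=0$, having the following property. For all $L>0$ and $\delta\in(0,\frac12)$ there are $a,b\in X$, $\theta>0$ and a weakly null basic sequence $\{y_i\}$, bounded away from $0$, such that $Ut=\sum t_iy_i$ and $\Gamma=\theta^{-1}G_b\circ U$ satisfy, for $t\in P_L$:*

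*i) $G_a(Ut)\le\delta\theta$, and $\partial_i\Gamma(t)\ge-\delta$ for all $i$;*

*ii) $|\Gamma(t)-\psi(\|t\|_r)|\le\delta$ if $\|t\|_r\le1-\delta$, and $\Gamma(t)\ge\frac12$ if $\|t\|_r\ge1+\delta$.*

*Proof.* Along a subsequence, the gauges of the functions $\Psi_j$ converge pointwise on the finitely supported sequences to a lattice norm. By Lemma 3(ii), its exponent satisfies $0\le\alpha\le1/r_0<1$. Put $r=1/\alpha$.

By Lemma 4, for each $n$ we can choose $\xi_n\ge0$ in $E$ and $j=j(n)\ge n\|\xi_n\|_1$ with

$$[\xi_n]_{\Psi_j}=1,\qquad[m^{-\alpha}S_m\xi_n-\xi_n]_{\Psi_j}\le1/n\quad(m=2,3). \tag{5}$$

The function $\Phi_n(t)=\Psi_j(t_1\xi_n,t_2\xi_n,\dots)$ is admissible. Denote its gauge by $N_n$. In view of (3), we may assume that, on finitely supported vectors, $N_n\to N$ everywhere and $\Phi_n\to\Phi$ where $N<1$.

By (3) and (5), neither $N$ nor $\Phi$ changes when a coordinate $t_l$ is split into $m$ consecutive coordinates equal to $m^{-\alpha}t_l$. This holds for $m=2,3$, and hence for all products of these numbers. We claim that

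$$N(t)=\|t\|_r,\qquad\Phi(t)=\psi(\|t\|_r),\quad\text{where }\psi(\lambda)=\Phi(\lambda e_1). \tag{6}$$

If $r=\infty$, this follows by monotonicity, comparing $t$ with one copy and with many copies of its largest coordinate. If $r<\infty$, consider the vectors whose nonzero coordinates satisfy $t_l^r\in\{2^i3^{i'}\mid i,i'\in\mathbb Z\}$. Any two of them can be split into vectors whose nonzero coordinates all have one common value. So, on these vectors, $N$ and $\Phi$ are nondecreasing functions of $\|t\|_r$. These vectors are dense, and (6) follows by continuity.

Next we show that the convergence is uniform. Remove from $t\in P_L$ its coordinates larger than $L/k$, of which there are at most $k$. The remainder $t''$ lies in the closed convex hull of the vectors having at most $k$ nonzero coordinates, all equal to $L/k$. Therefore

$$N_n(t'')\le(L/k)N_n(\mathbf 1_k)\longrightarrow Lk^{\alpha-1},\qquad\|t''\|_r\le Lk^{\alpha-1}.$$

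Since $\alpha<1$, it follows that $N_n\to\|\cdot\|_r$ uniformly on $P_L$. By (3), $\Phi_n\to\psi(\|\cdot\|_r)$ uniformly on the part of $P_L$ where $\|t\|_r\le1-\delta$. For large $n$ we also have $\Phi_n\ge1$ on the part where $\|t\|_r\ge1+\delta$.

Fix a sufficiently large $n\ge\max\{L,1/\delta\}$, and take the data of Lemma 3 for $j=j(n)$. Apply Lemma 3(iii) with bound $L\|\xi_n\|_1$ and tolerance $\delta/(2\|\xi_n\|_1)$. Let $\{y_i\}$ be the successive blocks of $\{h_l\}$ with coefficients $\xi_n$. This gives (ii) and the derivative estimate in (i). Finally, $Ut$ lies in the closed convex hull of $0$ and the vectors $jh_l$, so $G_a(Ut)\le\theta/j\le\delta\theta$. ∎

### 4.2 A monotone map that avoids a steep gradient

We first describe the idea. The points of our convex set are mixtures of translates of one bump function along a half-line. A mixture of nearly maximal norm is close to a single bump, and a small translation hardly changes a function of its norm. A weak skew operator can therefore move it. We push low bumps toward the endpoint, where they are made to grow, and high bumps toward infinity. No point is left at rest.

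Fix $r\in(1,\infty]$ and three smooth functions with compact support:

- an even $w\ge0$, supported in $[-1,1]$ and strictly decreasing on $[0,1]$, with $w''(0)<0$ and $\|w\|_r=1$ in $L^r(\mathbb R)$;
- an odd $\chi$, with $\chi'(0)=1$;
- a nonincreasing $V$ on $[0,\infty)$, with $V'\le-1-\|\chi'\|_\infty-2\|\chi\|_\infty$ on $[0,1]$.

Write $w_s=w(\cdot-s)$. For a positive measure $\mu$ on $[0,\infty)$ of total mass $|\mu|\le1$, define

$$\tau(\mu)=1-\|w*\mu\|_r,\qquad\pi_+(\mu)=\chi*\mu,\qquad\pi_-(\mu)=V-\chi*\mu,$$

$$\Delta_\pm(\mu,s)=\pi_\pm(\mu)(s)-\int\pi_\pm(\mu)\,d\mu .$$

**Lemma 5.** *For every sufficiently small $\tau_0>0$ there is $d>0$ such that the following hold for all $\mu$, with $\tau=\tau(\mu)$.*

*i) If $\tau\le2\tau_0$, there is $s\ge0$ with $\Delta_+(\mu,s)\ge2d$ and*

$$\|2w*\mu-w_s\|_r\le1-2\tau+\tau_0/20. \tag{7}$$

*ii) If $\tau\ge\tau_0/2$, there is $s\ge0$ with $\Delta_-(\mu,s)\ge2d$, which also satisfies (7) in case $\tau\le2\tau_0$.*

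*Proof.* The constants in this proof depend only on $r,w,\chi,V$. Let $Z$ be the space of Lipschitz functions in $L^r(\mathbb R)$, with norm $\|\zeta\|_r+\|\zeta'\|_\infty$. Put $n_s=w_s^{r-1}$ if $r<\infty$, and let $n_s$ be evaluation at $s$ if $r=\infty$. The map $s\mapsto n_s\in Z^*$ is uniformly continuous, and

$$\|w_s+\zeta\|_r=1+\langle n_s,\zeta\rangle+o(\|\zeta\|_Z) \tag{8}$$

uniformly in $s$. For $r<\infty$ this is differentiability of the norm. For $r=\infty$ it follows from the bound $w(s)\le1-cs^2$ on $[-1,1]$.

We have $\langle n_0,w''\rangle<0$. Indeed, this number is $w''(0)$ if $r=\infty$, and $-(r-1)\int_{-1}^1w^{r-2}(w')^2$ otherwise. It follows that

$$\big\|\tfrac12(w_s+w_{s'})\big\|_r\le1-c\min\{1,|s-s'|^2\} \tag{9}$$

for some $c>0$. For small $|s-s'|$, use Taylor's formula and (8) at the midpoint. For the other values, note that the left side is a continuous function of $s-s'$, is less than $1$ when $s\ne s'$, and is constant when $|s-s'|\ge2$.

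Suppose now that $\tau\le2\tau_0$. Clearly $|\mu|\ge1-\tau$. Since $|\mu|\,w*\mu=\iint\frac12(w_s+w_{s'})\,d\mu\,d\mu$, inequality (9) gives

$$c\iint\min\{1,|s-s'|^2\}\,d\mu\,d\mu\le\tau .$$

Hence there is an interval of length $2$ on which $\mu$ has mass $1-O(\tau)$ and variance $O(\tau)$. Let $s_0\ge0$ be the barycenter of $\mu$ on that interval. By Taylor's formula,

$$\int\varphi\,d\mu=\varphi(s_0)+O(\tau\|\varphi\|_{C^2}) \tag{10}$$

for scalar or $Z$-valued $\varphi$. In particular, $\zeta=w*\mu-w_{s_0}$ is $O(\tau)$ in $Z$, and (8) gives $\langle n_{s_0},\zeta\rangle=-\tau+o(\tau_0)$.

Put $\sigma=\tau_0^{2/3}$. If $|s-s_0|\le\sigma$, then $2w*\mu-w_s=w_{2s_0-s}+2\zeta+O(\sigma^2)$. By (8), its norm is $1-2\tau+o(\tau_0)$. Thus (7) holds for every such $s$, once $\tau_0$ is small. Since $\chi$ is odd, (10) also gives

$$\Delta_+(\mu,s)=\chi(s-s_0)+O(\tau),\qquad\Delta_-(\mu,s)=V(s)-V(s_0)-\chi(s-s_0)+O(\tau).$$

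Hence $\Delta_+(\mu,s_0+\sigma)\ge\sigma/2$, which proves (i). Likewise $\Delta_-(\mu,s_0-\sigma)\ge\sigma/2$ if $s_0\ge\sigma$.

In the remaining cases of (ii), either $s_0<\sigma$ or $\tau>2\tau_0$, and we take $s=0$. The choice of $V$ ensures that $\pi_-(\mu)(0)\ge1$ and $\pi_-(\mu)(0)-\pi_-(\mu)(s')\ge\min\{1,s'\}$ for all $s'\geq 0$. Therefore

$$\Delta_-(\mu,0)\ge\int\min\{1,s'\}\,d\mu(s')+1-|\mu|\ge c'\|w-w*\mu\|_r\ge c'\tau\ge c'\tau_0/2 .\qquad∎$$

**Definition 1.** A convex $C^1$ function $Y:\ell_1\to\mathbb R$ is *$(r,L,\varepsilon)$-steep* if, for $t\in P_L$:

- $Y(t)\ge-\varepsilon$, and $\partial_iY(t)\ge-\varepsilon$ for all $i$;
- $Y(t)\le\varepsilon$ when $\|t\|_r\le1-\varepsilon$;
- $Y(t)\ge\frac12$ when $\|t\|_r\ge1+\varepsilon$.

Let $Q(y)=\min\{1,(4y-\frac12)_+\}$.

**Proposition 2.** *For each $r\in(1,\infty]$ there exist $L,\varepsilon>0$ and vectors $z_j\in P_L$, with finite supports tending to infinity, such that $K=\{\sum\mu_jz_j\mid\mu\in P_1\}$ has the following property. For every $(r,L,\varepsilon)$-steep $Y$ there is a continuous $W:K\to\ell_1$ such that:*

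*i) $A=Q(Y)Y'+W$ is monotone on $K$;*

*ii) for each $t\in K$ there is $z\in K$ with $\langle Y'(t)-A(t),z-t\rangle\ge\varepsilon$.*

*Proof.* We choose $\tau_0$, $m$, $\eta$ and $\varepsilon$ in this order, all independently of $Y$. Fix $\tau_0\le1/100$ and $d$ as in Lemma 5.

For an integer $m$, identify $\mu=(\mu_j)_{j\ge0}\in\ell_1$ with the measure having mass $\mu_j$ at $j/m$. Define $\Lambda\mu\in\ell_1$ by interlacing the two sequences

$$\big((1+\tau_0)m^{-1/r}(w*\mu)(i/m)\big)_{i\ge-m},\qquad(\mu_j/m)_{j\ge0}.$$

Comparing $w*\mu$ with its step function approximation, we obtain, for large $m$,

$$\big|\,\|\Lambda\mu\|_r-(1+\tau_0)\|w*\mu\|_r\,\big|\le\tau_0/100\qquad\text{if }\|\mu\|_1\le3. \tag{11}$$

We also take $m$ so large that rounding $s$ to the grid changes $\Delta_\pm(\mu,s)$ by at most $d$, and the left side of (7) by at most $\tau_0/100$. Put $z_j=\Lambda e_j$ and $L=3\|\Lambda\|_{\ell_1\to\ell_1}$.

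For $t=\Lambda\mu\in K$, let $\phi=\min\{1,2Q(Y(t))\}$. Define $W(t)$, supported on the coordinates of the second interlaced sequence, by

$$\langle W(t),\Lambda\nu\rangle=\eta\sum_j\Big[\tfrac d2\mu_j-\phi\,\pi_+(\mu)(j/m)-(1-\phi)\,\pi_-(\mu)(j/m)\Big]\nu_j .$$

The restrictions of $\pi_\pm(\mu)$ to the grid are continuous affine functions of $\mu$ with values in $\ell_1$. Hence $W$ is continuous into $\ell_1$.

*Proof of (i).* Consider a second point $\tilde t=\Lambda\tilde\mu$, and mark the corresponding values with a tilde. By convexity of $Y$,

$$\langle QY'(t)-\tilde QY'(\tilde t),t-\tilde t\rangle\ge(Q-\tilde Q)(Y-\tilde Y)\ge\tfrac1{16}(\phi-\tilde\phi)^2 .$$

Convolution with $\chi$ is skew, so

$$\langle W(t)-W(\tilde t),t-\tilde t\rangle\ge\eta\Big[\tfrac d2\|\mu-\tilde\mu\|_2^2-C_m|\phi-\tilde\phi|\,\|\mu-\tilde\mu\|_2\Big],$$

where $C_m$ bounds the $\ell_2$-norm of $\pi_+(\tilde\mu)-\pi_-(\tilde\mu)$ on the grid. The sum of the two estimates is nonnegative if $\eta\le d/(8C_m^2)$. We also require that $\eta(\sup|\Delta_\pm|+d)\le1/64$.

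*Proof of (ii).* Assume that $\varepsilon\le\tau_0/100$, and put $\tau=\tau(\mu)$. By (11) and steepness,

$$Y(t)<\tfrac12\ \Rightarrow\ \tau\ge0.9\tau_0,\qquad\quad\tau>2\tau_0\ \Rightarrow\ \|t\|_r\le1-0.9\tau_0\ \Rightarrow\ Y(t)\le\varepsilon .$$

Let $z^+$ and $z^-$ be the vectors $z_j$ obtained by rounding the points in Lemma 5(i) and 5(ii), respectively. Thus $z^+$ is available when $Y(t)>\varepsilon$, and $z^-$ when $Y(t)<\frac12$.

Suppose that $Y(t)<\frac12$, and let $z$ be either available vector. Put $\lambda=1$ if $\tau\le2\tau_0$, and $\lambda=\tau_0/10$ otherwise. Then $t'=t-\lambda(z-t)$ satisfies $\|t'\|_1\le L$ and $\|t'\|_r\le1-\tau_0/2$. In the first case this follows from (7) and (11), and in the second from $\|z-t\|_r\le3$. Writing $t'=t'_+-t'_-$, we get

$$\lambda\langle Y'(t),z-t\rangle=\langle Y'(t),t-t'_+\rangle+\langle Y'(t),t'_-\rangle\ge Y(t)-(1+L)\varepsilon . \tag{12}$$

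For every $j$, the definition of $W$ gives

$$\langle Y'(t)-A(t),z_j-t\rangle\ge(1-Q)\langle Y'(t),z_j-t\rangle+\eta\big[\phi\Delta_++(1-\phi)\Delta_--\tfrac d2\big], \tag{13}$$

with $\Delta_\pm$ evaluated at $(\mu,j/m)$. Assume also that $(1+L)\varepsilon\le1/16$. There are three cases.

- If $Y(t)\le\frac18$, then $Q=\phi=0$. Take $z^-$. By (12), the right side of (13) is at least $\eta d/2-10(2+L)\varepsilon/\tau_0$.
- If $\frac18<Y(t)<\frac14$, then $1-Q\ge\frac12$ and $\lambda=1$. Take $z^+$. The right side of (13) is at least $\frac1{32}-\frac1{64}$.
- If $Y(t)\ge\frac14$, then $\phi=1$. Take $z^+$. The first term on the right of (13) is nonnegative, by (12) if $Y(t)<\frac12$, and because $Q=1$ otherwise. The second term is at least $\eta d/2$.

All three bounds exceed $\varepsilon$ when $\varepsilon$ is small enough. ∎

### 4.3 Construction of the operator

**Theorem 2.** *Let $B$ be uniformly convex and uniformly smooth, and assume that $f$ fails (A). For all $\rho,\gamma>0$ there is a maximal $(f,\rho)$-hypomonotone operator $T$, with exactly one zero, such that $R_{T,\gamma}(x)=\emptyset$ for all $x$ in a nonempty open subset of $B$.*

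*Proof.* By Lemma 1, $g$ fails (A). Take $r$ and $\psi$ from Proposition 1. Put $r_1=r$ if $\psi\equiv0$, and $r_1=\infty$ otherwise. Take $L,\varepsilon,K$ from Proposition 2 for the exponent $r_1$. Fix $\delta>0$ such that

$$\kappa(\varepsilon-2L\delta)>\delta. \tag{14}$$

*Step 1: a steep function.* We claim that there are $a,b\in X$, $\theta>0$, an $(r_1,L,\varepsilon)$-steep $Y$ and an affine map $Ut=u_0+\sum t_iy_i$ with the following properties. The sequence $\{y_i\}$ is weakly null, basic and bounded away from $0$, and $G_a\circ U\le\delta\theta$ on $P_L$. Moreover, $\Gamma=\theta^{-1}G_b\circ U$ satisfies one of two conditions:

(I) $\Gamma-Y$ is constant;

(II) $Y'$ maps $P_L$ continuously into $\ell_1$, and $\|\Gamma'-Y'-A_0\|_\infty\le\delta$ on $P_L$ for some continuous monotone $A_0:P_L\to\ell_1$.

If $\psi\equiv0$, Proposition 1 gives (I) directly. Otherwise, fix $\beta\in(0,1)$ with $\psi(\beta)>0$, so that the right derivative $\psi'_+(\beta)$ is positive. Given $\lambda,c>0$, substitute $(\beta,\lambda t_1,\lambda t_2,\dots)$ for $t$ in Proposition 1, and multiply $\theta$ by $c$. Up to an additive constant, the new function $\Gamma$ approximates

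$$\Gamma_0(t)=c^{-1}\big[\psi(\|(\beta,\lambda t)\|_r)-\psi(\beta)\big]$$

on any part of $P_{L+1}$ where $\|(\beta,\lambda t)\|_r$ is at most a fixed number less than $1$. Once $\lambda$ and $c$ are fixed, the approximation error and the tolerance in Proposition 1(i) can be made arbitrarily small.

Suppose that $r=\infty$. Choose $\beta'\in(\beta,1)$ with $\beta'\le(1+\varepsilon)\beta$, and put $\lambda=\beta$ and $c=\psi(\beta')-\psi(\beta)$. Then $\Gamma_0$ is nonnegative, vanishes for $\|t\|_\infty\le1$, and equals $1$ for $\|t\|_\infty=\beta'/\beta$. A close convex approximation remains above $\frac12$ for $\|t\|_\infty\ge\beta'/\beta$, by convexity along rays. This gives (I).

Suppose that $r<\infty$. Put $c_0=\int_1^{1+\varepsilon}(s^{r-1}-1)\,ds$ and $c=c_0\psi'_+(\beta)\beta^{1-r}\lambda^r$. As $\lambda\to0$, $\Gamma_0(t)\to\|t\|_r^r/(rc_0)$ uniformly on $P_{L+1}$. We can therefore arrange that

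$$|\partial_i\Gamma(t)-t_i^{r-1}/c_0|\le\delta/2\qquad\text{for all }i\text{ and all }t\in P_L .$$

Indeed, the upper bound follows from a forward difference quotient with a small fixed step $\sigma$. The lower bound follows from a backward quotient if $t_i\ge\sigma$, and from Proposition 1(i) if $t_i<\sigma$. Now (II) holds with

$$Y(t)=\frac1{c_0}\sum_i\int_1^{\max\{1,t_i\}}(s^{r-1}-1)\,ds,\qquad A_0(t)_i=\Big(\frac{\min\{t_i,1\}^{r-1}}{c_0}-\frac\delta2\Big)_+ .$$

*Step 2: a maximal monotone operator.* Take $W$ and $A$ from Proposition 2. The vectors $Uz_j-u_0$ are weakly null, so $\Omega=U(K)$ is convex and weakly compact. Let $\{y_i^*\}\subset B$ be a bounded sequence biorthogonal to $\{y_i\}$. For $\zeta\in\ell_1$ put $J\zeta=\sum\zeta_iy_i^*$, so that $\langle J\zeta,Uz-Ut\rangle=\langle\zeta,z-t\rangle$. Define $H:\Omega\to B$ by

$$H(Ut)=\begin{cases}Q(Y(t))\,\theta^{-1}G_b'(Ut)+JW(t)&\text{in case (I)},\\ J\big(A(t)+A_0(t)\big)&\text{in case (II)}.\end{cases}$$

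By Proposition 2, $H$ is monotone and continuous along segments, and for each $u\in\Omega$ there is $u'\in\Omega$ with

$$\langle\theta^{-1}G_b'(u)-H(u),u'-u\rangle\ge\varepsilon-2L\delta .$$

By Rockafellar's theorem, $M_0=\kappa\theta H+N_\Omega-g'(a)+\kappa g'(b)$ is maximal monotone. We have

$$M_0+F_{a,b}=\kappa(\theta H-G_b')+G_a'+N_\Omega,$$

and $\langle G_a'(u),u'-u\rangle\le G_a(u')\le\delta\theta$. Hence every $\zeta\in M_0(u)+F_{a,b}(u)$ satisfies $\langle\zeta,u'-u\rangle\le\theta[\delta-\kappa(\varepsilon-2L\delta)]$. By (14) and the boundedness of $\Omega$, there is $\varepsilon_1>0$ such that

$$\|\zeta\|\ge\varepsilon_1\qquad\text{for every }\zeta\text{ in the range of }M_0+F_{a,b}. \tag{15}$$

*Step 3: adding a zero.* For $\lambda>0$, the Yosida regularization $M=(M_0^{-1}+\lambda f')^{-1}$ is maximal monotone, single valued and everywhere defined. Suppose that $\|a'-a\|\le\lambda\le1$ and $M(u)+F_{a',b}(u)=0$. Put $y=M(u)$ and $\tilde u=u-\lambda f'(y)$. Then $\tilde u\in\Omega$ and $y\in M_0(\tilde u)$. Also

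$$\|f'(y)\|=\|F_{a',b}(u)\|^{p-1}\le C(1+\|u\|),$$

with $C$ independent of $\lambda$. For small $\lambda$ it follows that $u$ lies in a fixed bounded set and that $\|u-\tilde u\|=O(\lambda)$. By uniform continuity of $g'$, the vector $y+F_{a,b}(\tilde u)=F_{a,b}(\tilde u)-F_{a',b}(u)$ then has norm less than $\varepsilon_1$, once $\lambda$ is small enough. This contradicts (15).

Fix such a $\lambda$, and let $T$ correspond to $M$ as in Lemma 2. Its only zero is $\gamma^{q-1}M(-b)$. Its resolvent is empty on $\{x\mid\|b-f'(x)/\gamma-a\|<\lambda\}$, which is open and nonempty because $f'$ is continuous and onto. ∎

## 5 Consequences for the space and for the method

**Corollary 1.** *Let $B$ be uniformly convex and uniformly smooth. The following statements are equivalent:*

*i) for some $\rho,\gamma>0$, the resolvent $R_{T,\gamma}$ is everywhere defined for every maximal $(f,\rho)$-hypomonotone $T$;*

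*ii) the same holds for every $\rho>0$ and all sufficiently large $\gamma$;*

*iii) $f$ satisfies (A).*

*If $B$ is separable, they imply that $B$ is isomorphic to a subspace of an $\ell_p$-sum of finite dimensional spaces.*

*Proof.* The equivalence follows from Theorems 1 and 2. The embedding is a known consequence of (A) (see [7, 12]), and we recall why. By [12, Theorem 4.1], a separable reflexive space embeds in such a sum if every normalized weakly null tree has a branch equivalent, with a uniform constant, to the unit vector basis of $\ell_p$. By (A) and compactness, we can choose a branch $\{x_n\}$ inductively so that

$$c|\lambda_n|^p-c2^{-n-1}\le f\Big(\sum_{i\le n}\lambda_ix_i\Big)-f\Big(\sum_{i<n}\lambda_ix_i\Big)\le C|\lambda_n|^p+c2^{-n-1}$$

whenever all $|\lambda_i|\le1$. Summing these inequalities when $\sum|\lambda_i|^p=1$ gives the required equivalence. ∎

In the opposite direction, Theorem 1 applies to every closed subspace of an $\ell_p$-sum of smooth, strictly convex, finite dimensional spaces. There (A) holds with $c=C=1/p$.

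The argument above also shows that, under (A), every normalized weakly null sequence has a subsequence equivalent to the basis of $\ell_p$. So (A) fails whenever $B$ contains an isomorphic copy of $\ell_s$ with $s\ne p$. Since $L^s[0,1]$ contains both $\ell_s$ and $\ell_2$, we obtain the following.

**Corollary 2.** *Let $1<s<\infty$. The conclusion of Theorem 2 holds in $\ell_s$ for every $p\ne s$, and in $L^s[0,1]$, $s\ne2$, for every $p$. It also holds for every equivalent uniformly convex and uniformly smooth norm on these spaces.*

Once the iterates exist, convergence follows from the usual Fejér argument, provided that

$$D_g(u,v)\ge\nu\|u-v\|^q\qquad\text{for some }\nu>0\text{ and all }u,v\in X. \tag{16}$$

For our $f$, this is assumption H5 of [4].

**Theorem 3.** *Assume (A) and (16), and let $\kappa_0$ be as in Theorem 1. Let $T$ be maximal $(f,\rho)$-hypomonotone, with at least one zero, and suppose that $\inf_k\gamma_k^{q-1}>\rho\max\{1/\kappa_0,1/\nu\}$. Then:*

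*i) iteration (1) is well defined from every $x^0$;*

*ii) every sequence it generates is bounded, and its weak accumulation points are zeros of $T$;*

*iii) if $f'$ is weakly sequentially continuous, the whole sequence converges weakly.*

*Proof.* Item (i) is Theorem 1. Put $v^k=\gamma_k^{-1}[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1})$, and let $\bar x$ be a zero of $T$. Hypomonotonicity gives $\langle x^{k+1}-\bar x,v^k\rangle\ge-\rho\|v^k\|^q$. By the three-point identity and (16),

$$\begin{aligned}D_f(\bar x,x^k)-D_f(\bar x,x^{k+1})&=D_f(x^{k+1},x^k)+\gamma_k\langle x^{k+1}-\bar x,v^k\rangle\\&\ge\gamma_k(\nu\gamma_k^{q-1}-\rho)\|v^k\|^q .\end{aligned}$$

Thus $\{D_f(\bar x,x^k)\}$ converges, $\{x^k\}$ is bounded and $v^k\to0$. The pairs $(v^k,x^{k+1}+\rho g'(v^k))$ lie in the graph of the maximal monotone operator $T^{-1}+\rho g'$. This graph is demiclosed, which gives (ii).

If $\bar x$ and $\hat x$ are weak accumulation points, then $\langle\bar x-\hat x,f'(x^k)\rangle$ converges, because both sequences of Bregman distances do. Under the assumption of (iii) we obtain $\langle\bar x-\hat x,f'(\bar x)-f'(\hat x)\rangle=0$, so $\bar x=\hat x$. ∎

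In $\ell_p$ with $1<p\le2$, the map $f'$ is weakly sequentially continuous, and (16) holds with $\nu=2^{1-q}/q$ (see [4, Section 5]). Hence, if $T$ has a zero, iteration (1) is well defined and converges weakly to one when $\inf\gamma_k^{q-1}>q2^{q-1}\rho$. In a Hilbert space with $p=2$ we may take $\nu=\frac12$, which recovers the condition $\inf\gamma_k>2\rho$. In $\ell_p$ with $p>2$, Theorem 1 still provides the iterates, but (16) fails and we make no claim about their convergence.
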